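\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\ub}{\boldsymbol{u}}
\newcommand{\vb}{\boldsymbol{v}}
\newcommand{\eb}{\boldsymbol{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\im}{\mathbf{i}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem*{hyp}{Hypotheses (H)}

\begin{document}

\title{From Linear to Nonlinear Consensus Formation in Time-Varying Multiagent Systems via a Converse Lyapunov Theorem}
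\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we reduce nonlinear consensus formation to the linear case under a static condition. We consider pairwise protocols on a compact set which agree with the linear protocol to first order and are of class $C^2$ up to a positive Lipschitz gain. We assume that neither the protocol nor its small second-order perturbations have a non-consensus equilibrium on a fixed finite rooted digraph. Then, on every time-varying digraph or graphon, the trajectories that stay in this set reach consensus whenever the linear system does. Their diameter contracts at the same exponential rate, with constants independent of the network and of its size. A comparable estimate holds for the variance on balanced topologies. For $C^2$ protocols on the closure of a bounded open set, our assumptions are also necessary for the diameter estimate to hold robustly.
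\end{abstract}

\section{Introduction}

Much is known about the emergence of consensus in linear multiagent systems of the form
\begin{equation}
\label{eq:IntroLin}
\dot u_i(t) = \sum_{j=1}^N a_{ij}(t)(u_j(t)-u_i(t)),
\end{equation}
where we include the usual factor $1/N$ in the weights $a_{ij}(t) \geq 0$. Sufficient conditions have been expressed through the algebraic connectivity \cite{Olfati2004}, uniform connectivity \cite{Moreau2005}, reciprocity \cite{Hendrickx2013}, and various non-uniform requirements \cite{Barabanov2018,Bentaibi2024}. The models met in applications are however mostly nonlinear, a typical one being
\begin{equation}
\label{eq:IntroPhi}
\dot x_i = \sum_{j=1}^N a_{ij}(t)\varphi(|x_j-x_i|)(x_j-x_i),
\end{equation}
with $\varphi$ positive and locally Lipschitz. They are usually handled one connectivity condition at a time, either through invariant convex sets or Lyapunov functions given in advance \cite{Moreau2005,Lin2007,Thunberg2013}, or by absorbing $\varphi$ into the weights \cite{Bentaibi2024,Ancona2025}. See also \cite{Cicolani2026} for decaying excitation. Absorption loses information, since it destroys the balance of a digraph, and since consensus itself can be lost when the weights are multiplied by a constant arbitrarily close to one (Proposition~\ref{prop:Gain}).

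In \cite{Source}, Bonnet-Weill and Sigalotti used a compactness principle to turn attractivity into exponential stability for fixed $N$. They obtained the decay of the diameter of \eqref{eq:IntroPhi} under a scrambling persistence condition, and that of the variance of \eqref{eq:IntroLin} for balanced graphs with persistent algebraic connectivity. They also point out that compactness may fail for less uniform signals, and express the hope of reaching infinite-dimensional models. For balanced digraphs, their variance estimate is confined to linear dynamics, as is that of \cite{Graphon}. In the last step of their diameter proof, a dilation around a consensus point produces the linear system with weights $\varphi(0)a_{ij}(t)$. This raises the question of whether that linear system governs the nonlinear one far from consensus as well, for all signals and uniformly in $N$.

\medskip

Our aim is to answer this question for general pairwise protocols
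\begin{equation}
\label{eq:IntroGen}
\dot x_i(t) = \sum_{j=1}^N a_{ij}(t) F(x_i(t),x_j(t))
\end{equation}
and their infinite-dimensional versions, along trajectories that stay in a compact set $K \subset \R^d$. We suppose that $F$ is of class $C^2$ up to a positive Lipschitz gain, and that $F(x,y) = y-x+O(|y-x|^2)$. The least one can ask of a consensus protocol is that it have no equilibrium other than consensus on any fixed finite rooted digraph. We call $F$ \textit{sound} if this holds for $F$ and for its small perturbations of order $|y-x|^2$.

This static requirement turns out to be enough. Theorem~\ref{thm:Lyap} shows that it is equivalent to the existence of a family of Lyapunov functions which serve for all networks at once. We deduce in Theorem~\ref{thm:Diam} that a sound protocol reaches consensus whenever \eqref{eq:IntroLin} does, and that it inherits the exponential contraction rate of the linear diameter, with a prefactor independent of the network. No persistence or symmetry is assumed, and the convex hull of the agents need not shrink. In particular, for every locally bounded signal, \eqref{eq:IntroPhi} reaches consensus from all initial data if and only if its linearisation does. Theorem~\ref{thm:Var} is the counterpart for the variance on balanced topologies. When the degrees are bounded and the connectivity is persistent, it gives a size-independent decay rate proportional to the averaged algebraic connectivity, which lifts the restriction to linear dynamics in \cite{Source,Graphon}. Finally, Theorem~\ref{thm:Charac} shows that when $K$ is the closure of its interior, no other $C^2$ protocol satisfies our diameter estimate robustly.

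The closest precedents that we know of lie outside multiagent theory. Kendall \cite{Kendall1990} and Kuwae and Sturm \cite{Kuwae2008} transferred the Liouville property from harmonic functions to harmonic maps with convex targets, and Ebner \cite{Ebner2011} proved that barycentric subdivision schemes converge in Hadamard spaces if and only if they converge on the line. From these works we borrow the idea of composing with convex functions to obtain subsolutions of a linear equation, which is also used for coordination algorithms in \cite{Proskurnikov2017}. There, the convex functions are supplied by the geometry, whereas here they are built from the absence of equilibria. Existence criteria of a similar flavour are known for plurisubharmonic functions \cite{Harvey2012}. Quadratic closeness to a linear scheme is the proximity condition of Wallner and Dyn \cite{Wallner2005}, who use it for sufficiently dense data. We also rely on two classical devices, namely the exponential substitution for equations with quadratic growth \cite{Lady1968} and Datko's passage from square summability to exponential decay \cite{Datko1972}.

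\medskip

The article is organised as follows. Section~\ref{section:Prelim} fixes the framework and Section~\ref{section:Lyap} contains the converse Lyapunov theorem. The diameter and the variance are treated in Sections~\ref{section:Diam} and \ref{section:Var}, and the necessity of our assumptions in Section~\ref{section:Sharp}.

\section{Preliminaries}
\label{section:Prelim}

\subsection{Time-dependent topologies and linear dynamics}

Agents are labelled by a nonempty measurable space $I$. A \textit{signal} is a family of nonnegative measures $A(t,i,\cdot)$ on $I$, measurable in $(t,i) \in \R_+ \times I$, whose \textit{degrees} $A(t,i,I)$ are bounded on $[0,T] \times I$ for each $T>0$. Finite networks correspond to $A(t,i,\{j\}) = a_{ij}(t)$, and graphons to $A(t,i,\dd j) = a(t,i,j)\dd j$ on $I=[0,1]$. A \textit{configuration} is a bounded measurable map $\ub = (u_i)_{i \in I}$ with values in $\R$ or $\R^d$, defined for every label. Its \textit{diameter} is
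\begin{equation*}
\Dc(\ub) := \sup_{i,j \in I}|u_i-u_j|.
\end{equation*}
Differential equations are understood in integral form, for every label. The linear system driven by a signal is
\begin{equation}
\label{eq:Lin}
\dot u_i(t) = \int_I (u_j(t)-u_i(t))A(t,i,\dd j).
\end{equation}

\begin{prop}[Linear propagator]
\label{prop:Prop}
The solutions of \eqref{eq:Lin} are given by $\ub(t) = P_{t,s}\ub(s)$ for $t \geq s$, where the $P_{t,s}$ are Markov kernels on $I$ satisfying $P_{t,r}P_{r,s}=P_{t,s}$. If a measurable source $v_i(t)$, bounded on bounded time intervals, is added to \eqref{eq:Lin}, then
\begin{equation}
\label{eq:Duhamel}
\ub(t) = P_{t,s}\ub(s) + \int_s^t P_{t,r}\vb(r)\,\dd r.
\end{equation}
\end{prop}

\begin{proof}
This follows from Picard iteration in the supremum norm. If $\bar a$ bounds the degrees over $[s,t]$, then $e^{\bar a(t-s)}P_{t,s}$ is the Peano--Baker series of the nonnegative kernels $A(r,i,B)+(\bar a-A(r,i,I))\mathbf{1}_B(i)$, so it is a nonnegative kernel. Constants solve \eqref{eq:Lin}, so $P_{t,s}$ has unit mass.
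\end{proof}

We say that \eqref{eq:Lin} \textit{reaches consensus} if $\Dc(P_{t,s}\ub) \to 0$ as $t \to +\infty$, for all $s \geq 0$ and every configuration $\ub$. When $I$ is finite, the propagators are invertible and it suffices to take $s=0$. The speed of \eqref{eq:Lin} is measured by the Dobrushin coefficient
\begin{equation*}
\delta(t,s) := \sup_{B \subset I \text{ measurable}} \Dc(P_{t,s}\mathbf{1}_B) \in [0,1].
\end{equation*}
By the layer-cake formula, this is the smallest constant for which $\Dc(P_{t,s}\ub) \leq \delta(t,s)\Dc(\ub)$ for all real configurations. The inequality extends to $\R^d$ by projecting on lines, and $\delta(t,s) \leq \delta(t,r)\delta(r,s)$ for $s \leq r \leq t$.

A finite digraph with weights $(a_{ij})$ is \textit{rooted} if some vertex can be reached from all the others along edges $i \to j$ with $a_{ij}>0$. For a fixed rooted digraph, the column of $P_{s+1,s}$ indexed by that vertex is positive. Hence $\delta(s+1,s)<1$, and \eqref{eq:Lin} reaches consensus exponentially. For general signals, consensus is more fragile, as shown by the following construction in the spirit of \cite{Moreau2005}.

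\begin{prop}[Sensitivity to the gain]
\label{prop:Gain}
There is a three-agent signal $A$ with weights in $\{0,1\}$ such that, for $g>0$, the linear system driven by $gA$ reaches consensus if and only if $g \leq 1$.
\end{prop}

\begin{proof}
During the $k$-th period, activate successively the single weight $a_{23}$ for a unit time, $a_{21}$ for a time $\log k$, and $a_{12}$ for a unit time. Configurations with $0=u_3 \leq u_2 \leq u_1$ keep this form, and span $\R^3$ together with the constants. After the first phase, $u_1-u_2$ lies between $(1-e^{-g})u_1$ and $u_1$. The period therefore multiplies $u_1$ by $1-\epsilon_k$, where
\begin{equation*}
(1-e^{-g})^2k^{-g} \leq \epsilon_k \leq (1-e^{-g})k^{-g}.
\end{equation*}
If $u_1(0)>0$, then $u_1(t) \to 0$ exactly when $\sum_k k^{-g}$ diverges.
\end{proof}

\subsection{Nonlinear protocols and their equilibria}

Let $K \subset \R^d$ be a compact set of diameter $\Delta>0$. A \textit{protocol} is a continuous map $F : K \times K \to \R^d$.

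\begin{Def}[Perturbed solutions]
Given a signal and $\sigma \geq 0$, a \textnormal{$\sigma$-solution} is a measurable map $\xb : [t_0,+\infty) \times I \to K$, with $t_0 \geq 0$, such that
\begin{equation}
\label{eq:NL}
\dot x_i(t) = \int_I F(x_i(t),x_j(t))A(t,i,\dd j) + w_i(t)
\end{equation}
for some measurable $w$ satisfying $|w_i(t)| \leq \sigma e_i(t)$, where
\begin{equation*}
e_i(t) := \int_I |x_j(t)-x_i(t)|^2A(t,i,\dd j).
\end{equation*}
A \textnormal{solution} is a $0$-solution. The set $K$ is \textnormal{viable} if a solution starts from every $K$-valued configuration at every initial time.
\end{Def}

The term $w$ allows each pair of agents to use its own time-dependent protocol, within $\sigma|y-x|^2$ of $F(x,y)$. Note that $\sigma$-solutions stay in $K$ by definition.

\begin{Def}[Sound protocols]
A \textnormal{spurious equilibrium} of a protocol $F$ consists of a finite rooted digraph $(a_{ij})$ and points $x_1,\dots,x_N \in K$, not all equal, such that $\sum_j a_{ij}F(x_i,x_j)=0$ for all $i$. We say that $F$ is \textnormal{sound} if there is $\sigma>0$ such that no protocol $\tilde F$ satisfying
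\begin{equation}
\label{eq:Close}
|\tilde F(x,y)-F(x,y)| \leq \sigma|y-x|^2 \quad \text{on } K \times K
\end{equation}
has a spurious equilibrium.
\end{Def}

In Sections~\ref{section:Lyap} to \ref{section:Var}, the protocol has the following form.

\begin{hyp}
One has $F(x,y) = \phi(x,y)f(x,y)$, where
\begin{enumerate}
\item[$(i)$] $\phi : K \times K \to (0,+\infty)$ is continuous, and there is $\ell \geq 0$ such that $|\log\phi(x,y)| \leq \ell|y-x|$;
\item[$(ii)$] $f : K \times \R^d \to \R^d$ is continuous along with $\partial_yf$ and $\partial_y^2f$, and $f(x,x)=0$, $\partial_yf(x,x)=\Id$ for $x \in K$.
\end{enumerate}
\end{hyp}

By Taylor's formula, there is then $\Lambda>0$ such that
\begin{equation}
\label{eq:Prox}
|f(x,y)-h| \leq \Lambda|h|^2, \qquad |F(x,y)-h| \leq \Lambda|h|^2
\end{equation}
for all $x,y \in K$. Here and below, $h$ stands for $y-x$.

\section{A converse Lyapunov theorem for sound protocols}
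\label{section:Lyap}

In this section, we characterise soundness both geometrically and by Lyapunov functions. Given $\epsilon>0$ and $S \subset K$, we say that $x \in S$ is \textit{$\epsilon$-exposed} in $S$ if there is a unit vector $p$ such that
\begin{equation}
\label{eq:Exposed}
\langle p,f(x,y)\rangle \leq -\epsilon|y-x|^2 \quad \text{for all } y \in S.
\end{equation}

\begin{thm}[Converse Lyapunov theorem]
\label{thm:Lyap}
Under Hypotheses \textnormal{(H)}, the following statements are equivalent.
\begin{enumerate}
\item[$(a)$] The protocol $F$ is sound.
\item[$(b)$] For some $\epsilon>0$, every finite set $S \subset K$ with at least two points has at least two $\epsilon$-exposed points.
\item[$(c)$] There are a constant $C_0 \geq 1$ and functions $G_z \in C^2(\R^d)$, $z \in K$, such that for all $x,y,z \in K$ one has $|\nabla G_z(x)| \leq C_0$ and
\begin{gather}
|x-z|^2 \leq G_z(x) \leq C_0|x-z|^2, \label{eq:G1}\\
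\langle \nabla G_z(x),F(x,y)\rangle \leq G_z(y)-G_z(x)-2|h|^2. \label{eq:G2}
\end{gather}
\end{enumerate}
\end{thm}

The main implication is $(b) \Rightarrow (c)$. We prove it by removing small caps from $K$ around exposed points, until only a neighbourhood of $z$ is left. For $u \in C^1(\R^d)$ and $x,y \in K$, set
\begin{equation*}
\Lc u(x,y) := u(y)-u(x)-\langle\nabla u(x),f(x,y)\rangle.
\end{equation*}
The caps will be cut by the functions
\begin{equation*}
u_{\xi,p}(y) := \langle p,f(\xi,y)\rangle + \tfrac{\epsilon}{2}|y-\xi|^2,
\end{equation*}
where $\xi \in K$ and $|p|=1$. Their gradients are bounded on the convex hull of $K$ by a common constant $L>0$.

\begin{lem}[Local convexity of the cutting functions]
\label{lem:Local}
Given $\epsilon>0$, there are $\rho_0,c_0>0$ such that $\Lc u_{\xi,p}(x,y) \geq -c_0|h|^2$ for all $\xi,x,y \in K$ and $|p|=1$, and
\begin{equation*}
\Lc u_{\xi,p}(x,y) \geq \tfrac{\epsilon}{4}|h|^2 \quad \text{whenever } |x-\xi| \leq \rho_0.
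\end{equation*}
\end{lem}

\begin{proof}
The bilinear map
\begin{equation*}
Q(\xi,x,y) := \int_0^1(1-s)\,\partial_y^2f(\xi,x+sh)\,\dd s
\end{equation*}
is bounded and uniformly continuous over $K^3$. Applying Taylor's formula to $u_{\xi,p}$ and to $f(x,\cdot)$ gives
\begin{equation*}
\begin{aligned}
\Lc u_{\xi,p}(x,y) = \tfrac{\epsilon}{2}|h|^2 & + \langle p,Q(\xi,x,y)[h,h]\rangle \\
& - \langle\nabla u_{\xi,p}(x),Q(x,x,y)[h,h]\rangle,
\end{aligned}
\end{equation*}
which proves the first bound. Moreover,
\begin{equation*}
\nabla u_{\xi,p}(x) = \partial_yf(\xi,x)^{\top}p+\epsilon(x-\xi)
\end{equation*}
tends uniformly to $p$ as $|x-\xi| \to 0$. The last two terms thus add up to $o(1)|h|^2$ as $|x-\xi| \to 0$, uniformly in all the variables, and the second bound follows.
\end{proof}

\begin{lem}[Construction by peeling]
\label{lem:Peel}
If $(b)$ holds, there are constants $c,C_1>0$ and functions $H_z \in C^2(\R^d)$, $z \in K$, such that for all $x,y,z \in K$ one has $|\nabla H_z(x)| \leq C_1$ and
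\begin{gather*}
|x-z|^2 \leq H_z(x) \leq C_1|x-z|^2, \\
\Lc H_z(x,y) \geq c|h|^2.
\end{gather*}
\end{lem}

\begin{proof}
Choose $\rho>0$ so small that
\begin{equation*}
\rho \leq \rho_0/2, \qquad L\rho \leq \epsilon\rho_0^2/16, \qquad 4\Lambda\rho \leq 1,
\end{equation*}
and set $\nu := \epsilon\rho^2/8$. Fix $z \in K$, and let $U$ be the open ball of centre $z$ and radius $\rho$.

\paragraph*{Step 1 -- Removing one cap}
Let $S \subset K$ be a compact set with $z \in S$ and $S \not\subset U$, and put $S' := (S \setminus U) \cup \{z\}$. Take an increasing sequence of finite subsets of $S'$, each containing $z$ and another point, whose union is dense in $S'$. By $(b)$, each of them has an $\epsilon$-exposed point other than $z$, which lies in the compact set $S \setminus U$. Passing to the limit in \eqref{eq:Exposed} along a subsequence, we obtain $\xi \in S \setminus U$ which is $\epsilon$-exposed in $S'$, with some unit vector $p$. The function $u := u_{\xi,p}$ satisfies $u(\xi)=0$ and
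\begin{equation}
\label{eq:Cap}
u(y) \leq -\tfrac{\epsilon}{2}|y-\xi|^2 \quad \text{for all } y \in S'.
\end{equation}
In particular, $u(z) \leq -4\nu$. We claim that
\begin{equation}
\label{eq:CapSmall}
x \in S \text{ and } u(x)>-2\nu \quad \Longrightarrow \quad |x-\xi| \leq \rho_0.
\end{equation}
If $x \notin U$, then \eqref{eq:Cap} gives $|x-\xi|<\rho$. If $x \in U$, then
\begin{equation*}
\tfrac{\epsilon}{2}|z-\xi|^2 \leq -u(z) \leq 2\nu+L\rho \leq \epsilon\rho_0^2/8,
\end{equation*}
so that $|x-\xi| \leq \rho+\rho_0/2 \leq \rho_0$.

\paragraph*{Step 2 -- Termination}
Start from $S_0 := K$. As long as $S_k \not\subset U$, let $\xi_k$ and $u_k$ be given by Step 1 applied to $S_k$, and set
\begin{equation*}
S_{k+1} := S_k \cap \{u_k \leq -\nu\}.
\end{equation*}
This set is compact and contains $z$. For $l>k$ we have $u_k(\xi_l) \leq -\nu$ and $u_k(\xi_k)=0$, whence $|\xi_l-\xi_k| \geq \nu/L$. As $K$ is compact, we reach $S_n \subset U$ after a number $n$ of steps which is bounded independently of $z$. We put $S_{n+1} := \emptyset$.

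\paragraph*{Step 3 -- Gluing}
Let $\chi(s) := \max\{s+2\nu,0\}^3$. Define $\psi_k := \chi \circ u_k$ for $k<n$, and $\psi_n(x) := |x-z|^2$. Since $\chi$ is convex,
\begin{equation*}
\Lc\psi_k(x,y) \geq \chi'(u_k(x))\,\Lc u_k(x,y) \quad \text{for } k<n.
\end{equation*}
The factor $\chi'(u_k(x))$ is nonnegative and bounded on $K$. It vanishes if $u_k(x) \leq -2\nu$, and is at least $3\nu^2$ if $u_k(x)>-\nu$. On the other hand, \eqref{eq:Prox} yields
\begin{equation*}
\begin{aligned}
\Lc\psi_n(x,y) & = |h|^2-2\langle x-z,f(x,y)-h\rangle \\
& \geq (1-2\Lambda|x-z|)|h|^2.
\end{aligned}
\end{equation*}
By Lemma~\ref{lem:Local} and \eqref{eq:CapSmall}, there are thus $c,c'>0$ independent of $z$ such that, for all $k \leq n$ and $y \in K$,
\begin{equation*}
\Lc\psi_k(x,y) \geq
\begin{cases}
c|h|^2 & \text{if } x \in S_k \setminus S_{k+1}, \\
0 & \text{if } x \in S_{k+1}, \\
-c'|h|^2 & \text{if } x \in K \setminus S_k.
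\end{cases}
\end{equation*}
Set $b := 1+c'/c$ and $H_z := \sum_{k=0}^n b^{n-k}\psi_k$. Each $x \in K$ lies in exactly one of the sets $S_k \setminus S_{k+1}$, and then
\begin{equation*}
\Lc H_z(x,y) \geq \Big(cb^{n-k}-c'\sum_{l=0}^{n-k-1}b^l\Big)|h|^2 = c|h|^2.
\end{equation*}
Clearly $H_z \geq \psi_n$. For $k<n$, the inequality $u_k(z) \leq -2\nu$ gives $\psi_k(x) \leq L^3|x-z|^3$ and $|\nabla\psi_k(x)| \leq 3L^3\Delta^2$ on $K$. The remaining bounds follow, since $n$ is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Lyap}]
Assume $(a)$, with $\sigma$ as in \eqref{eq:Close}, and let $\epsilon := \sigma/\max\phi$. If $(b)$ fails for this $\epsilon$, there are a finite set $S \subset K$ with at least two points and some $z \in S$ such that no $x \in S \setminus \{z\}$ is $\epsilon$-exposed. For each such $x$, let
\begin{equation*}
q(x) = \sum_{y \in S \setminus \{x\}}\lambda_{xy}\frac{F(x,y)}{|y-x|^2}
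\end{equation*}
be the convex combination of least norm. Then $|q(x)|<\sigma$. Otherwise, $p := -q(x)/|q(x)|$ would satisfy $\langle p,F(x,y)\rangle \leq -\sigma|h|^2$ for all $y \in S$, which implies \eqref{eq:Exposed}. Extend $q$ to a smooth map on $\R^d$ with $|q| \leq \sigma$, and set
\begin{equation*}
\tilde F(x,y) := F(x,y)-|y-x|^2q(x).
\end{equation*}
Equip $S$ with the weights $a_{xy} := \lambda_{xy}/|y-x|^2$ for $x \notin \{y,z\}$, and zero otherwise. Then $\sum_y a_{xy}\tilde F(x,y)=0$ for every $x \in S$. If $z$ can be reached from every vertex, this is a spurious equilibrium of $\tilde F$. If not, there is a strongly connected component without outgoing edges that avoids $z$. It has at least two points, since every $x \neq z$ has an edge to another vertex, and so it is a spurious equilibrium. Both cases contradict $(a)$.

Assume now $(b)$, and set $G_z := e^{\lambda H_z}-1$, where
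\begin{equation*}
\lambda := \max\big\{1,\,(2+\ell^2/2)e^{\ell\Delta}/c\big\}.
\end{equation*}
Only \eqref{eq:G2} needs a proof. Write $\theta := \phi(x,y)$, $s := \log\theta$ and $v := \lambda(H_z(y)-H_z(x))$. By Lemma~\ref{lem:Peel},
\begin{equation*}
\langle\nabla G_z(x),F(x,y)\rangle \leq e^{\lambda H_z(x)}\big(\theta v-\theta\lambda c|h|^2\big).
\end{equation*}
The map $v \mapsto \theta v-e^v$ is maximal at $v=s$, and $|s| \leq \ell|h|$. Therefore
\begin{equation*}
\begin{aligned}
\theta v & \leq e^v-1+\theta(e^{-s}-1+s) \\
& \leq e^v-1+\tfrac12\theta\ell^2e^{\ell\Delta}|h|^2.
\end{aligned}
\end{equation*}
Since $e^{\lambda H_z(x)}(e^v-1) = G_z(y)-G_z(x)$ and $\theta e^{\lambda H_z(x)} \geq e^{-\ell\Delta}$, our choice of $\lambda$ yields \eqref{eq:G2}.

Finally, assume $(c)$. Let $\tilde F$ satisfy \eqref{eq:Close} with $\sigma := 1/C_0$. Consider an equilibrium $(x_i)$ of $\tilde F$ on a rooted digraph, and let $z$ be the position of a root. By \eqref{eq:G2},
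\begin{equation*}
0 \leq \sum_j a_{ij}\big(G_z(x_j)-G_z(x_i)-|x_j-x_i|^2\big).
\end{equation*}
If $i$ maximises $G_z(x_i)$, this forces $x_j=x_i$ whenever $a_{ij}>0$. Following a path to the root, we find that the maximum is $G_z(z)=0$. All the agents thus lie at $z$, and $F$ is sound.
\end{proof}

Condition $(b)$ is often easy to check, because the smallest ball enclosing a finite set of at least two points has two of them on its boundary. Indeed, if there were only one, moving the centre towards it would reduce the radius.

\begin{prop}[Examples of sound protocols]
\label{prop:Examples}
For every gain $\phi$ satisfying \textnormal{(H)-$(i)$}, the protocol $\phi f$ is sound in each of the following cases.
\begin{enumerate}
\item[$(i)$] $f(x,y)=y-x$ and $K$ is arbitrary.
\item[$(ii)$] $f(x,y)=\log_xy$ on a smooth closed connected submanifold $X \subset \R^d$ with sectional curvatures at most $k>0$, and $K$ is a closed geodesic ball of radius $R<\frac12\min\{\mathrm{inj}(X),\pi/\sqrt k\}$.
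\item[$(iii)$] $f(x,y)=(1+\im\omega|h|^2)h$ with $\omega \in (-\frac12,\frac12)$, and $K$ is the closed unit disc of $\mathbb{C}$.
\end{enumerate}
\end{prop}

\begin{proof}
In case $(i)$, the function $H_z(x)=|x-z|^2$ satisfies the conclusion of Lemma~\ref{lem:Peel} with $c=1$. Hence $(c)$ holds with
\begin{equation*}
G_z(x) = \exp(\lambda|x-z|^2)-1.
\end{equation*}
In the other cases, let $x \in S$ lie on the boundary of a smallest ball enclosing $S$. Denote by $o$ its centre, by $R'$ its radius, and by $p$ its outer unit normal at $x$.

In case $(ii)$, we meet (H)-$(ii)$ by extending $f$ as $\log_x\Pi(y)+y-\Pi(y)$ for $y$ near $K$, where $\Pi$ is the nearest-point projection on $X$, and then applying a cutoff in $y$. Geodesic balls of radius $R' \leq R$ are strongly convex, and the Hessian of $\frac12\mathrm{dist}(o,\cdot)^2$ is at least $c_R := \sqrt kR\cot(\sqrt kR)>0$ on them \cite{Petersen}. Expanding this function along the geodesic from $x$ to $y \in S$ gives
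\begin{equation*}
0 \geq R'\langle p,\log_xy\rangle+\tfrac12c_R|h|^2,
\end{equation*}
so that $(b)$ holds with $\epsilon = c_R/(2R)$.

In case $(iii)$, one has $R' \leq 1$, and thus $\langle p,h\rangle \leq -r^2/2$ for $y \in S$, where $r := |h|$. Consequently,
\begin{equation}
\label{eq:Pursuit}
\begin{aligned}
\langle p,f(x,y)\rangle & \leq -\tfrac12r^2+|\omega|r^3\sqrt{1-r^2/4} \\
& \leq -\big(\tfrac12-|\omega|\big)r^2,
\end{aligned}
\end{equation}
which again yields $(b)$.
\end{proof}

With the gain $\sin\vartheta/\vartheta$, where $\vartheta$ is the geodesic distance, case $(ii)$ contains the identical Kuramoto and Lohe sphere models on caps smaller than a hemisphere. In case $(iii)$ with $\omega \neq 0$, agents do not head straight for their neighbours, and may leave the convex hull of the group.

\section{Diameter decay for arbitrary topologies}
\label{section:Diam}

We now come to our main result, in which nothing is assumed on the signal beyond the behaviour of the linear system that it drives.

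\begin{thm}[Transfer of consensus and diameter decay]
\label{thm:Diam}
Let $F$ be a sound protocol satisfying Hypotheses \textnormal{(H)}. There are $\sigma>0$ and constants $(\alpha_\kappa)_{\kappa \in (0,1)}$, depending only on $F$ and $K$, such that the following holds for every label space and every signal.
\begin{enumerate}
\item[$(i)$] If \eqref{eq:Lin} reaches consensus, then every $\sigma$-solution converges to a single point of $K$, uniformly in $i \in I$.
\item[$(ii)$] If $n \geq 0$ and $t_0 \leq \dots \leq t_n$ satisfy $\delta(t_{k+1},t_k) \leq \kappa$ for all $k<n$, then
\begin{equation}
\label{eq:Main}
\Dc(\xb(t)) \leq \alpha_\kappa\,\kappa^n\,\Dc(\xb(t_0))
\end{equation}
for all $t \geq t_n$ and every $\sigma$-solution on $[t_0,+\infty)$.
\item[$(iii)$] Suppose that $K$ is infinite and viable. If $\Dc(\xb(t)) \to 0$ along every solution, then \eqref{eq:Lin} reaches consensus. If $\Dc(\xb(t)) \leq \kappa\Dc(\xb(s))$ for given $s \leq t$ and every solution on $[s,+\infty)$, then $\delta(t,s) \leq \kappa$.
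\end{enumerate}
\end{thm}

Until the end of Section~\ref{section:Var}, we fix $G_z$ and $C_0$ as in Theorem~\ref{thm:Lyap}, set $\sigma := 1/C_0$, and consider a $\sigma$-solution $\xb(\cdot)$. We abbreviate $\Dc(\xb(t))$ as $\Dc(t)$. The proof rests on the quantity
\begin{equation*}
\Ec_i(t,s) := \int_s^t\big(P_{t,r}\eb(r)\big)_i\,\dd r,
\end{equation*}
which is the energy dissipated over $[s,t]$, weighted by the linear influence of each agent on agent $i$ at time $t$.

\begin{lem}[Energy estimates]
\label{lem:Energy}
There is a constant $C \geq C_0$, depending only on $F$ and $K$, such that for all $s \leq t$, $i \in I$ and $z \in K$,
\begin{gather}
G_z(x_i(t))+\Ec_i(t,s) \leq \big(P_{t,s}G_z(\xb(s))\big)_i, \label{eq:E1}\\
\big|x_i(t)-(P_{t,s}\xb(s))_i\big| \leq C\Ec_i(t,s), \label{eq:E2}\\
\big(P_{t,s}|\xb(s)-z|^2\big)_i \leq |x_i(t)-z|^2+C\Ec_i(t,s). \label{eq:E3}
\end{gather}
\end{lem}

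\begin{proof}
By \eqref{eq:G2} and the bound $|\nabla G_z|\,|w_i| \leq e_i$, the map $G_z(x_i(t))$ solves \eqref{eq:Lin} with a source no larger than $-e_i(t)$. By \eqref{eq:Prox}, $x_i(t)$ solves \eqref{eq:Lin} with a source $v_i(t)$ such that $|v_i| \leq (\Lambda+1)e_i$. Lastly, the identity
\begin{equation*}
2\langle x-z,h\rangle = |y-z|^2-|x-z|^2-|h|^2
\end{equation*}
shows that $|x_i(t)-z|^2$ solves \eqref{eq:Lin} with the source
\begin{equation*}
-e_i+2\langle x_i-z,v_i\rangle \geq -\big(1+2\Delta(\Lambda+1)\big)e_i.
\end{equation*}
The three estimates now follow from \eqref{eq:Duhamel}.
\end{proof}

Choosing $z=x_j(s)$ in \eqref{eq:E1} and using \eqref{eq:G1}, we get
\begin{equation}
\label{eq:Stab}
|x_i(t)-x_j(s)|^2+\Ec_i(t,s) \leq C\Dc(s)^2
\end{equation}
for all $i,j \in I$. In particular,
\begin{equation}
\label{eq:Overshoot}
\Dc(t)^2 \leq 4C\Dc(s)^2,
\end{equation}
and \eqref{eq:E2} shows that the linearisation error is quadratic, uniformly in time:
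\begin{equation}
\label{eq:Error}
\big|x_i(t)-(P_{t,s}\xb(s))_i\big| \leq C^2\Dc(s)^2.
\end{equation}
This is only useful near consensus, and the next lemma deals with large configurations. Given $z_0 \in K$, let
\begin{equation*}
\Mc(t) := \sup_{i \in I}G_{z_0}(x_i(t)),
\end{equation*}
which is nonnegative, and nonincreasing by \eqref{eq:E1}.

\begin{lem}[The decrease of $\Mc$ controls the diameter]
\label{lem:Key}
For all $s \leq t$, one has
\begin{equation}
\label{eq:Key}
\Dc(t)^2 \leq 4C^2\big(\Mc(s)-\Mc(t)\big)+4C\,\Omega(t,s),
\end{equation}
where the remainder satisfies $\Omega(t,s) \leq C\delta(t,s)\Dc(s)^2$. If \eqref{eq:Lin} reaches consensus, then also $\Omega(t,s) \to 0$ as $t \to +\infty$.
\end{lem}

\begin{proof}
For $i \in I$, let $\vb^i$ be the real configuration $j \mapsto |x_j(s)-x_i(t)|^2$, and set $\Omega(t,s) := \sup_i\Dc(P_{t,s}\vb^i)$. Using \eqref{eq:E1} and then \eqref{eq:E3}, both with $z=x_i(t)$, we obtain for every $j \in I$ that
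\begin{equation*}
\begin{aligned}
|x_j(t)-x_i(t)|^2 & \leq C(P_{t,s}\vb^i)_j \\
& \leq C(P_{t,s}\vb^i)_i+C\Omega(t,s) \\
& \leq C^2\Ec_i(t,s)+C\Omega(t,s).
\end{aligned}
\end{equation*}
Hence $\Dc(t)^2 \leq 4C^2\Ec_i(t,s)+4C\Omega(t,s)$ for each $i$. By \eqref{eq:E1} with $z=z_0$, we have $\Ec_i(t,s) \leq \Mc(s)-G_{z_0}(x_i(t))$. Taking the infimum over $i$ gives \eqref{eq:Key}.

By \eqref{eq:Stab}, $\vb^i$ takes its values in $[0,C\Dc(s)^2]$, which proves the bound on $\Omega$. Expanding the square in $\vb^i$, we also find
\begin{equation*}
\Omega(t,s) \leq \Dc\big(P_{t,s}|\xb(s)|^2\big)+2\max_{z \in K}|z|\,\Dc\big(P_{t,s}\xb(s)\big),
\end{equation*}
and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Diam}]
We treat the three items in turn.

\paragraph*{Step 1 -- Asymptotic consensus}
If \eqref{eq:Lin} reaches consensus, Lemma~\ref{lem:Key} yields
\begin{equation*}
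\limsup_{t \to +\infty}\Dc(t)^2 \leq 4C^2\Big(\Mc(s)-\lim_{t \to +\infty}\Mc(t)\Big).
\end{equation*}
The right-hand side vanishes as $s \to +\infty$, so $\Dc(t) \to 0$. Item $(i)$ then follows from \eqref{eq:Stab} and Cauchy's criterion.

\paragraph*{Step 2 -- Halving the diameter}
Take $t_0,\dots,t_n$ as in $(ii)$. Fix integers $l,q \geq 1$ such that
\begin{equation*}
8C^2\kappa^l \leq 1 \qquad \text{and} \qquad q \geq 16C(8C^3+1).
\end{equation*}
Given $k$ with $k+ql \leq n$, set $s_p := t_{k+pl}$ for $0 \leq p \leq q$. Choose $z_0$ among the positions at time $s_0$, so that $\Mc(s_0) \leq C\Dc(s_0)^2$. Since $\delta(s_{p+1},s_p) \leq \kappa^l$, Lemma~\ref{lem:Key} gives
\begin{equation*}
\Dc(s_{p+1})^2 \leq 4C^2\big(\Mc(s_p)-\Mc(s_{p+1})\big)+\tfrac12\Dc(s_p)^2.
\end{equation*}
Summing over $p<q$, we get
\begin{equation*}
\sum_{p=1}^q\Dc(s_p)^2 \leq (8C^3+1)\Dc(s_0)^2.
\end{equation*}
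By \eqref{eq:Overshoot}, each term on the left is at least $\Dc(s_q)^2/(4C)$. Therefore $\Dc(t_{k+ql}) \leq \frac12\Dc(t_k)$.

\paragraph*{Step 3 -- Recovering the linear rate}
Splitting the indices according to their residue modulo $ql$, we infer from Step 2 that $\sum_{k=0}^n\Dc(t_k) \leq 2ql\Delta$. Besides, \eqref{eq:Error} implies
\begin{equation*}
\begin{aligned}
\Dc(t_{k+1}) & \leq \kappa\Dc(t_k)+2C^2\Dc(t_k)^2 \\
& \leq \kappa\Dc(t_k)\exp\big(2C^2\Dc(t_k)/\kappa\big).
\end{aligned}
\end{equation*}
Iterating this inequality and using \eqref{eq:Overshoot} on $[t_n,t]$ proves \eqref{eq:Main}, with $\alpha_\kappa := 2\sqrt C\exp(4C^2ql\Delta/\kappa)$.

\paragraph*{Step 4 -- The converse}
Let $B \subset I$ be measurable and $z \neq z'$ be points of $K$. Consider a solution with $\xb(s) = z+(z'-z)\mathbf{1}_B$. By \eqref{eq:Error},
\begin{equation*}
\Dc(P_{t,s}\mathbf{1}_B) \leq \frac{\Dc(t)}{|z'-z|}+2C^2|z'-z|.
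\end{equation*}
As $K$ is infinite and compact, $|z'-z|$ can be taken arbitrarily small. This proves the second assertion of $(iii)$. For the first one, we let $t \to +\infty$ beforehand to obtain $\Dc(P_{t,s}\mathbf{1}_B) \to 0$, and we conclude by the uniform density of simple functions.
\end{proof}

Our first application is to the model studied in \cite{Source}.

\begin{cor}[Equivalence with the linearisation]
\label{cor:Phi}
Let $\varphi : \R_+ \to (0,+\infty)$ be locally Lipschitz, and let $F(x,y)=\varphi(|h|)h$. For any signal $A$, the system \eqref{eq:NL} with $w=0$ reaches consensus from every initial time and every bounded configuration if and only if the linear system driven by $\varphi(0)A$ reaches consensus.
\end{cor}

\begin{proof}
Replace $\varphi$ by $\varphi/\varphi(0)$ and $A$ by $\varphi(0)A$, and let $K$ be a closed ball containing the initial positions. The protocol satisfies (H), and is sound by Proposition~\ref{prop:Examples}. Local solutions exist by Picard iteration. They solve a linear system driven by the signal $\varphi(|x_j-x_i|)A(t,i,\dd j)$, so they remain in $K$ by Proposition~\ref{prop:Prop}. Thus $K$ is viable, and Theorem~\ref{thm:Diam} applies.
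\end{proof}

For the signal of Proposition~\ref{prop:Gain}, for instance, \eqref{eq:IntroPhi} reaches consensus from all data if and only if $\varphi(0) \leq 1$, whatever the other values of $\varphi$.

Any bound on $\delta$ now yields a nonlinear estimate. As an illustration, define the \textit{scrambling coefficient} of a kernel $\bar A$ by $\eta(\bar A) := \inf_{i,j}\big(\bar A(i,\cdot) \wedge \bar A(j,\cdot)\big)(I)$. For finite networks, this is the coefficient used in \cite{Source}.

\begin{cor}[Scrambling-persistent topologies]
Let $F$ be sound and satisfy \textnormal{(H)}, and let $\tau>0$ and $\mu \in (0,1]$. There is $\alpha>0$, depending only on $F,K,\tau,\mu$, with the following property. If the degrees are at most one and $\eta\big(\frac1\tau\int_s^{s+\tau}A(r)\dd r\big) \geq \mu$ for all $s \geq 0$, then every $\sigma$-solution on $\R_+$ satisfies
\begin{equation*}
\Dc(\xb(t)) \leq \alpha\,\Dc(\xb(0))\exp(-\mu e^{-\tau}t).
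\end{equation*}
\end{cor}

\begin{proof}
A nonnegative solution of \eqref{eq:Lin} satisfies $\dot u_i \geq -u_i+\int_Iu_jA(t,i,\dd j)$. This gives first $u_j(r) \geq e^{s-r}u_j(s)$ for $r \geq s$, and then
\begin{equation*}
P_{s+\tau,s}(i,\cdot) \geq e^{-\tau}\int_s^{s+\tau}A(r,i,\cdot)\,\dd r.
\end{equation*}
Any two rows of $P_{s+\tau,s}$ thus dominate a common measure of mass $\mu\tau e^{-\tau}$. We apply \eqref{eq:Main} with $t_k=k\tau$ and $\kappa = 1-\mu\tau e^{-\tau}$.
\end{proof}

\section{Variance decay for balanced topologies}
\label{section:Var}

In this section, $I$ carries a probability measure $m$, and the \textit{variance} of a configuration is
\begin{equation*}
\Vc(\ub) := \frac12\int_I\int_I|u_i-u_j|^2\,m(\dd i)\,m(\dd j).
\end{equation*}
A signal is \textit{balanced} if
\begin{equation*}
\int_IA(t,i,B)\,m(\dd i) = \int_BA(t,i,I)\,m(\dd i)
\end{equation*}
for almost every $t$ and all measurable $B \subset I$. The propagators then preserve integrals with respect to $m$, although the nonlinear dynamics need not preserve the mean position.

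\begin{thm}[Transfer of variance decay]
\label{thm:Var}
Let $F$ be a sound protocol satisfying Hypotheses \textnormal{(H)}. There are $\sigma,\alpha,\gamma>0$, depending only on $F$ and $K$, such that the following holds for every balanced signal and every $\sigma$-solution on $[t_0,+\infty)$. Suppose that $t_0 \leq \dots \leq t_n$ and $\beta_k \in [0,1]$ satisfy
\begin{equation}
\label{eq:LinVar}
\Vc(P_{t_{k+1},t_k}\ub) \leq (1-\beta_k)\Vc(\ub)
\end{equation}
for all $k<n$ and every configuration $\ub$. Then, for all $t \geq t_n$,
\begin{equation*}
\Vc(\xb(t)) \leq \alpha\,\Vc(\xb(t_0))\exp\Big(-\gamma\sum_{k<n}\beta_k\Big).
\end{equation*}
Moreover, if $\Vc(P_{t,s}\ub) \to 0$ as $t \to +\infty$ for all $s$ and $\ub$, then $\Vc(\xb(t)) \to 0$.
\end{thm}

The proof replaces the variance by the functional
\begin{equation*}
\Wc(t) := \inf_{z \in K}\int_IG_z(x_i(t))\,m(\dd i).
\end{equation*}

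\begin{lem}[Comparison of dissipations]
\label{lem:Var}
For a balanced signal and all $s \leq t$, one has $\Vc(\xb(s)) \leq \Wc(s) \leq 2C\Vc(\xb(s))$ and
\begin{equation*}
0 \leq \Vc(\xb(s))-\Vc(P_{t,s}\xb(s)) \leq C\big(\Wc(s)-\Wc(t)\big).
\end{equation*}
\end{lem}

\begin{proof}
The lower bound on $\Wc(s)$ follows from \eqref{eq:G1}. For the upper bound, take $z=x_j(s)$ and average over $j$. Next, let $E := \int_I\Ec_i(t,s)\,m(\dd i)$. Integrating \eqref{eq:E1} and taking the infimum over $z$ gives $E \leq \Wc(s)-\Wc(t)$. The variance of $\xb(s)$ under the probability $P_{t,s}(i,\cdot)$ is at most its second moment around $z=x_i(t)$. Thus, by \eqref{eq:E3},
\begin{equation*}
0 \leq \big(P_{t,s}|\xb(s)|^2\big)_i-\big|(P_{t,s}\xb(s))_i\big|^2 \leq C\Ec_i(t,s).
\end{equation*}
Since $P_{t,s}$ preserves integrals, the middle term integrates to $\Vc(\xb(s))-\Vc(P_{t,s}\xb(s))$.
\end{proof}

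\begin{proof}[Proof of Theorem~\ref{thm:Var}]
By Lemma~\ref{lem:Var}, $\Wc$ is nonincreasing and
\begin{equation*}
\Wc(t_{k+1}) \leq \Big(1-\frac{\beta_k}{2C^2}\Big)\Wc(t_k).
\end{equation*}
This gives the estimate, with $\alpha := 2C$ and $\gamma := 1/(2C^2)$. Under the last assumption, letting $t \to +\infty$ in Lemma~\ref{lem:Var} yields $\Vc(\xb(s)) \leq C(\Wc(s)-\inf\Wc)$, which vanishes as $s \to +\infty$.
\end{proof}

To express this in terms of the algebraic connectivity, let
\begin{equation*}
\Qc_t(\ub) := \frac12\int_I\int_I|u_j-u_i|^2A(t,i,\dd j)\,m(\dd i).
\end{equation*}
Given $\tau>0$ and $\mu \in (0,1]$, the connectivity persistence condition of \cite{Source} reads
\begin{equation}
\label{eq:PE}
\frac1\tau\int_s^{s+\tau}\Qc_t(\ub)\,\dd t \geq \mu\Vc(\ub) \quad \text{for all } s \text{ and } \ub.
\end{equation}

\begin{cor}[Connectivity-persistent topologies]
\label{cor:PE}
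Let $F$ be sound and satisfy \textnormal{(H)}. There are $\alpha,\gamma>0$, depending only on $F$ and $K$, such that
\begin{equation*}
\Vc(\xb(t)) \leq \alpha\,\Vc(\xb(0))\exp\Big(-\frac{\gamma\mu t}{(1+\tau)^2}\Big)
\end{equation*}
for every balanced signal with degrees at most one satisfying \eqref{eq:PE}, and every $\sigma$-solution on $\R_+$.
\end{cor}

\begin{proof}
Only a linear estimate is needed, and it comes from the classical persistent excitation argument, see e.g. \cite{Anderson1977}. Let $\ub(\cdot)$ solve \eqref{eq:Lin}, and set $E := \int_s^{s+\tau}\Qc_t(\ub(t))\dd t$. Balance implies that $\Vc(\ub(s+\tau)) = \Vc(\ub(s))-2E$. Together with the degree bound, it also gives $\Qc_t(\vb) \leq 2\|\vb\|^2$ and $\|\dot\ub(t)\|^2 \leq 2\Qc_t(\ub(t))$, where the norms are those of $L^2(m)$. Hence
\begin{equation*}
\Qc_t(\ub(t)-\ub(s)) \leq 4(t-s)E \quad \text{for } t \in [s,s+\tau].
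\end{equation*}
By \eqref{eq:PE} and Minkowski's inequality,
\begin{equation*}
\mu\tau\Vc(\ub(s)) \leq \int_s^{s+\tau}\Qc_t(\ub(s))\,\dd t \leq (1+\sqrt2\tau)^2E.
\end{equation*}
Thus \eqref{eq:LinVar} holds with $t_k=k\tau$ and $\beta_k=\mu\tau/(1+\tau)^2$. We apply Theorem~\ref{thm:Var} with $n=\lfloor t/\tau\rfloor$, and multiply $\alpha$ by $e^{\gamma}$.
\end{proof}

For \eqref{eq:IntroPhi} with a fixed number of agents, uniform connectivity was already known to yield consensus \cite{Moreau2005,Lin2007}. The point of Corollary~\ref{cor:PE} is that the rate is independent of the size of the network and linear in $\mu$, as it is for the linear system on a fixed symmetric graph.

\section{Necessity of the assumptions}
\label{section:Sharp}

In this last section, we no longer assume (H). We first identify all the $C^2$ protocols that obey the diameter estimate robustly.

\begin{thm}[Characterisation of the transfer property]
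\label{thm:Charac}
Suppose that $K$ is the closure of its interior, and let $F \in C^2(\R^d \times \R^d,\R^d)$. There exist $\sigma>0$ and $(\alpha_\kappa)$ such that item $(ii)$ of Theorem~\ref{thm:Diam} holds for all finite networks if and only if $F$ is sound on $K$ and
\begin{equation}
\label{eq:Normal}
F(z,z)=0, \qquad \partial_yF(z,z)=\Id \qquad \text{for all } z \in K.
\end{equation}
\end{thm}

\begin{proof}
Sufficiency is Theorem~\ref{thm:Diam} with $\phi=1$. Conversely, assume $(ii)$. A spurious equilibrium of a protocol satisfying \eqref{eq:Close} is a constant $\sigma$-solution of positive diameter on a fixed rooted digraph. This would contradict \eqref{eq:Main}, so $F$ is sound.

By continuity, it is enough to prove \eqref{eq:Normal} at an interior point $z$. Place two agents at $z$ and let one of them follow the other for a short time. Then \eqref{eq:Main} with $n=0$ forces $F(z,z)=0$. As this holds throughout the interior, $J := \partial_yF(z,z)$ equals $-\partial_xF(z,z)$.

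Consider now a finite network, whose signal we switch off after a given time $t$. Solutions starting close enough to the consensus at $z$ stay in $K$. Differentiating the flow at this consensus, we see that \eqref{eq:Main} also holds for
\begin{equation*}
\dot v_i = \sum_ja_{ij}(t)J(v_j-v_i).
\end{equation*}
This system therefore reaches consensus whenever \eqref{eq:Lin} does, because in finite dimension the latter means that $\delta(t,s) \to 0$ for each $s$. Taking real and imaginary parts along an eigenvector, the same is true of $\dot u_i = g\sum_ja_{ij}(t)(u_j-u_i)$, for each eigenvalue $g \in \mathbb{C}$ of $J$.

On the directed cycle of length $N$, this scalar system has non-constant modes with exponents $g(e^{\pm2\pi\im/N}-1)$. If $g \notin \R$, one of them has a positive real part for large $N$. Hence $g$ is real, and $g \leq 1$ by Proposition~\ref{prop:Gain}. Finally, for one agent following another with unit weight, we have $\delta(t,s)=e^{s-t}$, and \eqref{eq:Main} shows that $e^{t(\Id-J)}$ is bounded for $t \geq 0$. As the spectrum of $\Id-J$ lies in $[0,+\infty)$, this forces $J=\Id$.
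\end{proof}

The next example shows that the perturbations cannot be left out of the definition of soundness, even if one is only interested in exact solutions on fixed graphs.

\begin{prop}[The margin is needed]
On the closed unit disc of $\mathbb{C}$, the protocol $F(x,y)=(1+\frac{\im}{2}|h|^2)h$ satisfies \textnormal{(H)} and has no spurious equilibrium. Yet it has a non-consensus periodic solution on the directed cycle of length four.
\end{prop}

\begin{proof}
Consider an equilibrium which is not a consensus. Let $x$ be a position on the boundary of the smallest enclosing disc, with outer normal $p$. By \eqref{eq:Pursuit} with $\omega=1/2$, we have $\langle p,F(x,y)\rangle \leq 0$ for every other position $y$. Equality requires $\langle p,h\rangle=-1$ and $\langle p,\im h\rangle=1$, so it occurs for at most one $y$, at which $F(x,y) \neq 0$. No nontrivial nonnegative combination of these forces can thus vanish, and the agents at $x$ only follow agents at $x$. There are at least two such positions, so the digraph is not rooted.

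On the other hand, $F(x,-\im x)=-2\im x$ when $|x|=1$. Hence $x_k(t)=(-\im)^ke^{-2\im t}$ solves $\dot x_k=F(x_k,x_{k+1})$ for $k \in \mathbb{Z}/4\mathbb{Z}$.
\end{proof}

Lastly, the Lipschitz behaviour of the gain at the origin is exactly what a size-independent estimate requires. Let $\varphi : [0,1] \to (0,+\infty)$ be continuous with $\varphi(0)=1$, and let $F(x,y)=\varphi(|h|)h$ on $K=[0,1]$. If $\varphi(r)=1+O(r)$, then Theorem~\ref{thm:Diam} applies. In every other case, \eqref{eq:Main} fails.

\begin{prop}[The Lipschitz threshold]
Suppose that $\limsup_{r \to 0}|\varphi(r)-1|/r=+\infty$. Then there is $\kappa \in (0,1)$ with the following property. For every $n \geq 1$, there are a finite network, times $t_0<\dots<t_n$ with $\delta(t_{k+1},t_k) \leq \kappa$, and a solution in $[0,1]$ such that $\Dc(\xb(t_n)) \geq 1/2$.
\end{prop}

\begin{proof}
Let $\theta := \varphi(2r)/\varphi(r)$. The ratio $|\theta-1|/r$ is unbounded as $r \to 0$, for otherwise a dyadic summation would give $\varphi(r)=1+O(r)$. We may thus choose $r$ with $0<|\theta-1| \leq 1$ such that $Br$ is as small as we wish, where
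\begin{equation*}
b := \lceil4/|\theta-1|\rceil \qquad \text{and} \qquad B := b+1.
\end{equation*}
With $N := \lfloor1/r\rfloor$, we require $N-2nB \geq \max\{3B,1/(2r)\}$. The agents are labelled by $\{0,\dots,N\}$. We build a period which takes the configuration $x_k=r\min\{k,T\}$ to the one in which $T$ is replaced by $T-2B$, and over which $\delta \leq \kappa$. Applying it $n$ times from $T=N$ proves the result.

\paragraph*{Step 1 -- A nonlinear equilibrium with a linear drift}
Let $s \in \{-1,1\}$ be the sign of $\theta-1$. For $2 \leq k \leq T-2$, set $a_{k,k+2s}=1$ and $a_{k,k-s}=2\theta$. Set also $a_{1,0}=a_{1,2}=1$, all other weights being zero. The configuration is then at rest, since $2sr\varphi(2r)-2\theta sr\varphi(r)=0$.

Define $v_0 := 0$ and $v_k := e^{k/b}-c$ for $k \geq 1$, where $c := 2e^{1/b}-e^{2/b} \in (0,1)$. Then $v_0+v_2=2v_1$ and $v_0 \leq 1-c$. Since $e^{\xi}-1 \leq \xi+\xi^2$ for $|\xi| \leq 1$, we also have
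\begin{equation*}
e^{2s/b}-1+2\theta(e^{-s/b}-1) \leq -\frac{2|\theta-1|}{b}+\frac{8}{b^2} \leq 0.
\end{equation*}
Hence $\sum_ja_{kj}(v_j-v_k) \leq 0$ for all $k$. By \eqref{eq:Duhamel}, the propagator $P$ of this phase satisfies $P\vb \leq \vb$. For $k \leq T-B$, it follows that
\begin{equation*}
P(k,\{j \geq T-1\}) \leq \frac{v_k}{v_{T-1}} \leq e^{(k-T+1)/b} \leq \frac1e.
\end{equation*}
The states $1,\dots,T-2$ are transient, as they all lead to the absorbing state $0$. If the phase lasts long enough, we therefore have $P(k,\{0\}) \geq 1/2$ for all $k \leq T-B$.

\paragraph*{Step 2 -- Lowering the top agents}
Next, each agent $k>T-2B$ follows agent $T-3B$ with unit weight until it reaches the position $r(T-2B)$, while the others stay still. For $k>T-B$, the distance to agent $T-3B$ is at least halved, which takes a time at least $\log2/\max\varphi$. The corresponding row of the propagator of this phase thus gives a mass at least $c_1 := 1-2^{-1/\max\varphi}$ to $T-3B$. The other rows are supported in $\{j \leq T-B\}$. Over the whole period, every row then gives a mass at least $c_1/2$ to agent $0$, and we may take $\kappa := 1-c_1/2$.
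\end{proof}

\end{document}
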